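\documentclass[a4paper,twocolumn,prl,aps]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Sharp Threshold for Bounded Mean Avalanche Size in Excitatory
Networks of Spiking Neurons with Partial Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Charge that a neuron retains after a spike can break up synchronous clusters in
homogeneous all-to-all networks. We determine what remains of this effect in
general networks of oscillatory neurons with instantaneous excitatory pulses.
The neurons share a smooth nonlinear rise function and keep a fraction
$c\in(0,1]$ of any supra-threshold charge. Connectivity, weights and frequencies
are arbitrary, except that each neuron's incoming weights sum to less than the
threshold $1$ and its outgoing weights to at most $\varepsilon<1$. Above an
explicit value $c_*$, the long-time mean size of spike avalanches obeys an
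explicit bound on every such network, for almost every initial state. The bound
is optimal in this class, and for $c\le c_*$ there is no network-independent
bound. The value $c_*$ depends only on the rise function and on $\varepsilon$,
and is below $1$ for rise functions of positive curvature. For the logarithmic
rise function studied by Kirst, Geisel and Timme, it is the large-network limit
of their last desynchronizing bifurcation. The proof shows that the past of the
network can be recovered from its state and spike counts, which limits the phase
space expansion that avalanches may cause.
\end{abstract}

\maketitle

Excitatory neurons can make each other fire. A spike that lifts one of its
targets above threshold provokes a second spike, which may provoke further ones,
until a whole group has discharged in a single avalanche. Such avalanches are the
basic synchronous events in networks of pulse-coupled oscillators. Whether they
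persist depends on what a neuron does with input charge in excess of its
threshold. Some models discard this charge \cite{MS} and others keep all of it
\cite{HH,EHE}. Kirst, Geisel and Timme \cite{KGT} interpolated between these rules
by a \emph{partial reset}, which keeps a fraction $c$. They discovered that, as
$c$ grows, synchronous clusters lose stability one size after another.

Their analysis concerns the local stability of periodic states of identical
neurons with homogeneous all-to-all coupling. It gives the bifurcation points
exactly for a logarithmic rise function. Kirst and Timme \cite{KT} obtained bounds
for further rise functions, and numerical evidence that the effect survives
heterogeneous connectivity and mixed curvature. Global results for nonlinear
neurons mostly rely on uniform all-to-all coupling
\cite{MS,Bottani,Mauroy,OKeeffe}, under which neurons cannot overtake each other.
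More general connectivity has been treated for neurons that integrate linearly,
with results on convergence to periodic firing \cite{HH} and, for $c=1$ and random
drive, exact avalanche statistics \cite{SEK}. To our knowledge it has remained open
whether the partial reset limits synchrony in general networks of nonlinear
neurons, whose attractors are unknown and need not be periodic.

In this Letter we answer this question for the mean avalanche size. We treat
oscillatory neurons with instantaneous excitatory coupling, any smooth rise
function, arbitrary frequencies, and any weights that obey the two sum conditions
\eqref{eq:adm} below. We derive one inequality that holds along almost every orbit
of every such network. Above a critical reset strength $c_*$ it bounds the mean
avalanche size independently of the size and structure of the network. For
nonlinear rise functions we construct networks showing that neither $c_*$ nor the
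bound can be improved. For the logarithmic rise function and macroscopic clusters,
the bifurcation line of Ref.~\cite{KGT} turns out to be the large-network equality
case of the inequality.

We use the model of Ref.~\cite{KGT}, allowing unequal frequencies. The phases
$\phi_i\in[0,1)$ of $N$ neurons advance at constant speeds $\omega_i>0$. The
potentials are $u_i=U(\phi_i)$, where the rise function $U\in C^2[0,1]$ satisfies
$U'>0$, $U(0)=0$ and $U(1)=1$. Its curvature may change sign. The synapse from $j$
to $i$ has weight $\varepsilon_{ij}\ge0$, with $\varepsilon_{ii}=0$, and we write
$\varepsilon_i(S)=\sum_{j\in S}\varepsilon_{ij}$. We fix $\varepsilon\in(0,1)$ and
call a network \emph{admissible} if
\begin{equation}
\sum_j\varepsilon_{ij}<1\ \text{ for all }i,\qquad
\sum_i\varepsilon_{ij}\le\varepsilon\ \text{ for all }j.
\label{eq:adm}
\end{equation}

An avalanche occurs at time $t$ if the triggering set
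$\Theta_0=\{i: u_i(t^-)=1\}$ is nonempty. Its generation $\Theta_l$, $l\ge1$,
consists of the neurons in no earlier generation for which
\[
u_i(t^-)+\varepsilon_i(\Theta_0\cup\dots\cup\Theta_{l-1})\ge1 .
\]
All neurons in $\Theta=\bigcup_l\Theta_l$ spike. A neuron $i\in\Theta$ has the
excess charge $\zeta_i=u_i(t^-)+\varepsilon_i(\Theta)-1$, and the new state is
\begin{equation}
u_i(t)=\begin{cases}
u_i(t^-)+\varepsilon_i(\Theta), & i\notin\Theta,\\
c\,\zeta_i, & i\in\Theta.
\end{cases}
\label{eq:reset}
\end{equation}
Throughout, $0<c\le1$. By the first condition in \eqref{eq:adm}, all new potentials
lie in $[0,1)$. By the second, an avalanche lowers $\sum_iu_i$ by at least
$(1-\varepsilon)|\Theta|$. This sum stays in $[0,N]$ and otherwise rises at a
bounded rate, so the number of spikes per unit time is bounded. Each neuron also
spikes at least once in every time interval of length $1/\omega_i$.

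We call the spikes in $\Theta_0$ \emph{triggers} and all others \emph{induced}. Let
$n_i(t)$ count the spikes of neuron $i$ in $(0,t]$, let $n=\sum_in_i$, and let
$k(t)$ count the triggers. We set
\[
p(t)=\frac{n-k}{n},\qquad \bar a(t)=\frac nk=\frac1{1-p}.
\]
Thus $p$ is the fraction of induced spikes. For almost every initial state each
avalanche has exactly one trigger (Lemma 2), and then $\bar a$ is the mean
avalanche size. We denote by $d(t)$ the mean discarded charge per spike, that is,
the average of $(1-c)\zeta_i$ over the $n$ spikes.

The neuron enters our results through two quantities. With
$g(u)=\frac{d}{du}\ln U'(U^{-1}(u))$, which has the sign of $U''$, they are
\begin{equation}
L=\ln\frac{c\,U'(1)}{U'(0)},\qquad
\Gamma(w)=\sup_{|E|\le w}\int_E g(u)\,du .
\label{eq:LG}
\end{equation}
The supremum is over finite unions of intervals $E\subset[0,1]$ of total length
$|E|\le w$. The function $\Gamma$ is nonnegative, nondecreasing and Lipschitz. We
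define the critical reset strength
\begin{equation}
c_*=\frac{U'(0)}{U'(1)}\,e^{\Gamma(\varepsilon)},
\label{eq:cstar}
\end{equation}
so that $L-\Gamma(\varepsilon)=\ln(c/c_*)$. If $U''>0$, then
$\Gamma(\varepsilon)<\int_0^1g=\ln[U'(1)/U'(0)]$, and hence $c_*<1$.

\medskip
\textbf{Theorem 1.} \emph{In every admissible network, for Lebesgue almost every
initial state,}
\begin{equation}
\limsup_{t\to\infty}\,\bigl[\,p(t)\,L-\Gamma(\varepsilon-d(t))\,\bigr]\le0 .
\label{eq:main}
\end{equation}
\emph{In particular, if $c>c_*$, then for these states}
\begin{equation}
\limsup_{t\to\infty}\bar a(t)\le A:=1+\frac{\Gamma(\varepsilon)}{\ln(c/c_*)} .
\label{eq:bound}
\end{equation}
\emph{Moreover, let the initial phases be independent and uniform, and fix $t,y>0$.
With probability at least $1-e^{-y}$, either $n(t)=0$ or}
\begin{equation}
pL-\Gamma(\varepsilon-d)\le\frac yn+\frac Nn
\Bigl[\Gamma(1)+2\ln\Bigl(2+\frac nN\Bigr)\Bigr].
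\label{eq:finite}
\end{equation}

Taking $y=N$ shows that the approach to the bound is also uniform over networks. At
any given time, apart from a probability $e^{-N}$, the error is controlled by the
number $n/N$ of spikes per neuron alone. The next result shows that
\eqref{eq:bound} is exact. We put $A=\infty$ for $c\le c_*$.

\medskip
\textbf{Theorem 2.} \emph{Let $U$ be nonlinear. For every $A'<A$ there are an
admissible network and a nonempty open set of initial states on which $\bar a(t)$
converges to a limit larger than $A'$.}
\medskip

The same value $c_*$ governs states of the kind studied in Ref.~\cite{KGT}. We speak
of a \emph{cluster state} if the sequence of avalanches, each recorded with its
triggering set, is periodic and every neuron spikes once per period.

\medskip
\textbf{Theorem 3.} \emph{(a) Let $c>c_*$, and let an admissible network also satisfy
$\sum_j\varepsilon_{ij}\le\varepsilon$ for all $i$. Then the initial states that end
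in a cluster state with an avalanche of size larger than one form a null set.}

\emph{(b) Let $U''>0$ and $c<c_*$. For every $M\ge2$ there is a network with
$\omega_i=1$, with $\varepsilon_{ij}>0$ for all $i\ne j$, and with all row and column
sums equal to $\varepsilon$, in which a nonempty open set of initial states gives
cluster states with all avalanches of size $M$.}
\medskip

How can one constrain the attractors of a network without knowing them? We use a
balance of phase space volume. For $L>0$, induced spikes tend to stretch volume, and
a bounded phase space has no room for sustained stretching unless different orbits
merge. Volume arguments for pulse-coupled oscillators go back to Mirollo and
Strogatz \cite{MS}, who showed in this way that absorptions must occur. The same
principle underlies the positivity of entropy production \cite{Ruelle}. To apply it
through arbitrarily many avalanches, we must control the merging of orbits.

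Our first step is therefore to run the dynamics backwards. For $c>0$ the reset is
locally invertible, as noted in Ref.~\cite{KThet}. The difficulty is to tell from a
state whether an avalanche has just occurred, and which neurons took part. We do this
by adapting the forbidden subconfigurations of abelian sandpiles
\cite{Dhar,Gabrielov} to the partial reset.

\medskip
\textbf{Lemma 1.} \emph{The state at time $t$ and the spike counts
$n_1(t),\dots,n_N(t)$ together determine the initial state.}

\emph{Proof.} Call a nonempty set $S$ of neurons \emph{low} at time $t$ if
\[
n_i(t)\ge1\quad\text{and}\quad u_i(t)\le c\,\varepsilon_i(S)
\quad\text{for all }i\in S .
\]
Let $\Theta(t)$ be the avalanche at time $t$, or the empty set if there is none. We
claim that $\Theta(t)$ is the union of all low sets.

A nonempty $\Theta(t)$ is itself low, since $\zeta_i\le\varepsilon_i(\Theta)$.
Conversely, let $S$ be low. Order its members by their most recent spike, first by
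time and then by generation. Let $i$ be a first member, with most recent spike at
time $s\le t$. Let $S_1\subset S$ contain the members whose most recent spike was
also at time $s$. Neuron $i$ reached threshold without the pulses of its own and
later generations, which include $S_1$. Hence its excess charge was at least
$\varepsilon_i(S_1)$. During $(s,t]$ it was not reset, and every member of
$S\setminus S_1$ spiked. As $c\le1$,
\[
u_i(t)\ge c\,\varepsilon_i(S_1)+\varepsilon_i(S\setminus S_1)
\ge c\,\varepsilon_i(S).
\]
If $s<t$, the free rise makes the first inequality strict, and $S$ is not low. So
$s=t$ and $S\subset\Theta(t)$, which proves the claim.

Now take two orbits with the same state and counts at time $t$. If the counts vanish,
both have evolved freely and their initial states agree. Otherwise let $s\le t$ be
the last time at which either has an avalanche. They have the same state and counts
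at time $s$, and hence the same avalanche. Since $c>0$, Eq.~\eqref{eq:reset} can be
solved for $u(s^-)$. Shortly before $s$ the orbits thus have equal states and equal
counts, with a smaller total. Induction on $n$ completes the proof. \hfill$\Box$
\medskip

Next we compute the change of volume. An avalanche maps the phase of a neuron $i$
that is not a trigger by an increasing function $h_i$, given by \eqref{eq:reset}. Put
$u=u_i(t^-)$ and $w=\varepsilon_i(\Theta)$. If $i$ stays below threshold, then
$h_i'=U'(U^{-1}(u))/U'(U^{-1}(u+w))$, that is,
\begin{equation}
\ln h_i'=-\int_u^{u+w}g .
\label{eq:sub}
\end{equation}
If $i$ is induced to spike, then $h_i'=c\,U'(U^{-1}(u))/U'(U^{-1}(c\zeta_i))$, that
is,
\begin{equation}
\ln h_i'=L-\int_u^1g-\int_0^{c\zeta_i}g .
\label{eq:supra}
\end{equation}
We say that the neuron \emph{skips} the intervals of integration in \eqref{eq:sub}
and \eqref{eq:supra}. No skipped interval is assigned to a trigger.

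\medskip
\textbf{Lemma 2.} \emph{For almost every initial state each avalanche has a single
trigger. For fixed $t$ there is an open set of initial states, of full measure, on
which the counts $n_i(t)$ are locally constant and $\phi(0)\mapsto\phi(t)$ is a local
diffeomorphism. Its Jacobian determinant $V_t$ satisfies}
\begin{equation}
\ln V_t=(n-k)L-\sum_I\int_Ig ,
\label{eq:jac}
\end{equation}
\emph{where the sum runs over all intervals skipped in $(0,t]$.}

\emph{Proof.} As coordinates we use the scheduled spike times
$x_i=t+(1-\phi_i)/\omega_i$, which are constant between avalanches. The next
avalanche occurs at time $x_\ell=\min_ix_i$. Call it regular if, just before it,
$u_i+\varepsilon_i(S)\ne1$ for all $i\ne\ell$ and all sets $S$. The case
$S=\emptyset$ shows that $\ell$ is then the only trigger. Regularity can fail only on
finitely many hyperplanes $x_i-x_\ell=\mathrm{const}$.

Near a regular point the trigger and the members of the avalanche do not change. The
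trigger is reset to the constant $c\,\varepsilon_\ell(\Theta)$, so the avalanche acts
as
\begin{equation}
\begin{split}
x_\ell&\mapsto x_\ell+\mathrm{const},\\
x_i&\mapsto x_\ell+\frac{1-h_i\bigl(1-\omega_i(x_i-x_\ell)\bigr)}{\omega_i},
\quad i\ne\ell .
\end{split}
\label{eq:xmap}
\end{equation}
The derivative of this map is triangular, with determinant
$\prod_{i\ne\ell}h_i'>0$. Preimages of null sets under local diffeomorphisms are
null. By induction, any given number of initial avalanches is regular on an open set
of full measure.

For fixed $t$ we also exclude an avalanche exactly at time $t$, which is the
hyperplane condition $x_\ell=t$. The changes of coordinates between $\phi$ and $x$ at
times $0$ and $t$ have reciprocal determinants. So $V_t$ is the product of all the
factors $h_i'$, and \eqref{eq:sub} and \eqref{eq:supra} give \eqref{eq:jac}.
\hfill$\Box$
\medskip

\emph{Proof of Theorem 1.} We first bound $V_t$ from above. By Lemma 1, the map
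$\phi(0)\mapsto\phi(t)$ is injective on each set on which the vector of counts is
fixed. Its image lies in the unit cube, so the integral of $V_t$ over such a set is
at most $1$. Since $\sum_{j\ge0}[(j+1)(j+2)]^{-1}=1$, summation over all count
vectors gives
\begin{equation}
\int_{[0,1)^N}\frac{V_t}{\prod_i(n_i+1)(n_i+2)}\,d\phi(0)\le1 .
\label{eq:integral}
\end{equation}
Markov's inequality and the concavity of the logarithm now show that, with
probability at least $1-e^{-y}$,
\begin{equation}
\ln V_t\le y+2N\ln(2+n/N).
\label{eq:upper}
\end{equation}

For a lower bound we use the charge balance. A neuron that receives the charge $w$ in
an avalanche skips a length $w$ if it does not spike, and a length $w-(1-c)\zeta_i$ if
it is induced. A trigger has $\zeta_i=w$ and skips a length $0\le w-(1-c)\zeta_i$. The
total charge delivered by $n$ spikes is at most $\varepsilon n$. Hence
\begin{equation}
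\sum_I|I|\le n(\varepsilon-d).
\label{eq:charge}
\end{equation}

Cut the history of each neuron at its spikes. This gives $n$ pieces that end in a
spike and $N$ final pieces. Of the two intervals in \eqref{eq:supra}, $[u,1]$ belongs
to the piece that ends and $[0,c\zeta_i]$ to the piece that begins. Within a piece
the potential increases, so its skipped intervals do not overlap. Each final piece
therefore contributes at most $\Gamma(1)$ to the sum in \eqref{eq:jac}.

Let $\chi(u)\in[0,1]$ be the fraction of the other $n$ pieces that skip the level
$u$. These pieces contribute $n\int g\chi$, and $\int\chi\le\varepsilon-d$ by
\eqref{eq:charge}. For every $\chi$ with values in $[0,1]$,
\begin{equation}
\int_0^1 g\chi\le\Gamma\Bigl(\int_0^1\chi\Bigr).
\label{eq:relax}
\end{equation}
To see this, divide $[0,1]$ into short cells, replace $\chi$ in each cell by the
indicator of an interval with the same integral, and use the uniform continuity of
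$g$. Altogether,
\[
\ln V_t\ge n\bigl[pL-\Gamma(\varepsilon-d)\bigr]-N\Gamma(1),
\]
which with \eqref{eq:upper} proves \eqref{eq:finite}.

Now apply \eqref{eq:upper} at the integer times $t\ge2$ with $y=2\ln t$. As $n(t)$
grows at least linearly, the Borel--Cantelli lemma gives, almost surely,
\begin{equation}
\limsup_{t\to\infty,\ t\in\mathbb N}\frac{\ln V_t}{n(t)}\le0 .
\label{eq:second}
\end{equation}
This proves \eqref{eq:main} along the integers. Between consecutive integers $p$ and
$d$ change by $O(1/n)$, so it holds for real $t$. If $c>c_*$, then
$L>\Gamma(\varepsilon)\ge0$ and $\limsup p\le\Gamma(\varepsilon)/L<1$. This is
\eqref{eq:bound}. \hfill$\Box$
\medskip

The proof suggests how a network can come close to the bound. Inputs should make each
neuron skip the potentials at which $g$ is largest, and spikes should be induced by
weak pulses that waste almost no charge.

\medskip
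\emph{Proof of Theorem 2.} Choose integers $0<r<q$ with
\[
(r/q)L<\Gamma(\varepsilon),\qquad (1-r/q)^{-1}>A' .
\]
If $c>c_*$, this is possible because $L>0$ forces $\Gamma(\varepsilon)>0$, and
$A=(1-\Gamma(\varepsilon)/L)^{-1}$. If $c\le c_*$, then $L\le\Gamma(\varepsilon)$, and
the first inequality holds for all $r/q\in(0,1)$ unless $L=\Gamma(\varepsilon)=0$.
That case requires $g\le0$ and $\int_0^1g\ge0$, so $U$ would be linear. By
\eqref{eq:LG} there is a union $E$ of $m\ge1$ disjoint intervals
$[\alpha_\nu,\alpha_\nu+w_\nu]\subset(0,1)$, numbered in increasing order, with
\[
\sum_\nu w_\nu<\varepsilon,\qquad q\int_Eg>rL .
\]

We first design the orbit of one \emph{working neuron} with $\omega=1$. For small
$\eta>0$, its reference path starts at the potential $c\eta$ at time $0$. It receives
the pulse $w_\nu$ at the time $s_\nu$ when it reaches $\alpha_\nu$, and it ends at the
time $T$ when it reaches $1-\eta$. Fix $\tau>0$ such that $\tau<s_1$ and $s_m<T-\tau$
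for all small $\eta$. Auxiliary pulses can join one copy of this path to the next in
two ways.

(i) A pulse of weight $2\eta$ at time $T$ induces a spike and leaves the potential
$c\eta$.

(ii) A pulse of weight $U(1-\tau)-U(U^{-1}(1-\eta)-\tau)$ at time $T-\tau$ lets the
neuron reach threshold by itself at time $T$. It is reset to $0$. A pulse of weight
$U(U^{-1}(c\eta)+\tau)-U(\tau)$ at time $T+\tau$ returns it to the reference path.

All auxiliary weights are positive and $O(\eta)$. Using (i) $r$ times and (ii) $q-r$
times, we obtain a schedule of period $qT$ with at most $2q$ auxiliary pulses. The
neuron spikes at all multiples of $T$, and $r$ out of $q$ spikes are induced.

To supply the pulses $w_\nu$, take the lattice of sites $z\in\{0,\dots,K\}^m$ and put
$\theta_z=-\sum_\nu z_\nu s_\nu$. A site with some $z_\nu=0$ holds a neuron without
inputs, of frequency $1/T$, that spikes at the times $\theta_z+T\mathbb Z$. Every
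other site holds a working neuron whose schedule is shifted by $\theta_z$. It receives
the weight $w_\nu$ from the site $z-e_\nu$, where $e_\nu$ is the $\nu$th unit vector.
That site spikes at the required times $\theta_z+s_\nu+T\mathbb Z$.

Take $M$ copies of this lattice. For each working site and each auxiliary pulse in its
schedule, add one neuron without inputs, of frequency $1/(qT)$, that sends this pulse
to all $M$ copies of the site. Per period $qT$ there are $qM(K+1)^m$ lattice spikes, of
which $rMK^m$ are induced, and at most $2qK^m$ auxiliary spikes. The induced fraction
tends to $r/q$ as $K,M\to\infty$. Fix $K$ and $M$ so that this fraction $p$ satisfies
$1/(1-p)>A'$. The outgoing weights of a neuron sum to at most $\sum_\nu w_\nu$ or to
$O(M\eta)$, and the incoming ones to at most $\sum_\nu w_\nu+O(q\eta)$. For small
$\eta$ the network is therefore admissible.

It remains to show that the pattern persists on an open set. Shift the origin of time
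to a moment without spikes, and record the phase of a working neuron at the multiples
of $qT$. Its pulses arrive at distinct times, none coincides with a free threshold
crossing, and none ends exactly at threshold. Near the schedule, its next recorded
phase and its spike times are thus $C^1$ functions of the previous recorded phase and
the arrival times. By \eqref{eq:sub} and \eqref{eq:supra}, the derivative of the next
phase with respect to the previous one is
\[
\exp\Bigl(rL-q\int_Eg+O(\eta)\Bigr),
\]
which is below $1$ for small $\eta$. While all errors are small, the recorded phase
errors hence obey $|\delta_{l+1}|\le\mu|\delta_l|+C\beta$. Here $\mu<1$ and $C$ are
constants, and $\beta$ bounds the errors of the arrival times. For small $|\delta_0|$
and $\beta$, all spike times therefore have errors $O(|\delta_0|+\beta)$ forever, and
the same spikes are induced.

Neurons without inputs keep their initial timing errors, and the network is finite and
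has no directed cycle. Induction along its edges shows that the pattern persists for
all initial states near the constructed one. \hfill$\Box$
\medskip

In these networks every induced spike belongs to an avalanche of more than $M$ neurons,
with $M$ as large as we like. So the mean in Theorem 1 cannot be replaced by the
maximal avalanche size. A working neuron affords its induced spikes by firing freely
in other cycles. In a cluster state this is impossible, which leads to the stronger
conclusion of Theorem 3(a).

\medskip
\emph{Proof of Theorem 3.} (a) There are countably many eventually periodic sequences
of avalanches. By the proof of Lemma 2 we may assume that all avalanches are regular,
and the transient then acts as a local diffeomorphism. It suffices to show that the set
$B$ of vectors $x$ that follow one given periodic sequence from the start is null.

Let $i$ be a neuron whose spike is induced in this sequence. It spikes once per period,
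so it is never a trigger. By \eqref{eq:xmap}, two points of $B$ that differ only in
$x_i$ have the same avalanche times. The two phases of neuron $i$ are then transported
by the same increasing maps, and so are all phases between them. Over $l$ periods each
of these histories has $l$ induced spikes and $l+1$ pieces, and it skips a total length
of at most $l\varepsilon$. By \eqref{eq:sub}, \eqref{eq:supra} and \eqref{eq:relax},
the logarithm of the derivative of the composed map is at least
$lL-(l+1)\Gamma(\varepsilon)$, which tends to infinity. Since phases are bounded, the
two points coincide. So $B$ meets every line parallel to the $x_i$ axis at most once,
and it is null by Fubini's theorem.

(b) Since $L<\Gamma(\varepsilon)$ and $g>0$, there is a finite union $E$ of disjoint
closed intervals in $(0,1)$ with $|E|=\varepsilon$ and $\int_Eg>L$. Consider a neuron
that starts at $0$, receives pulses that make it skip exactly $E$, and reaches
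threshold at time $T$. Write the arrival times as fractions of $T$. With these
fractions fixed, the final phase has a positive derivative with respect to $T$. After a
small change of the fractions, the weights or the starting potential, a small change of
$T$ therefore makes the neuron reach threshold at time $T$ again.

First make the fractions multiples of $1/Q$ for some integer $Q$. Let $W_l$ be the
weight arriving at time $lT/Q$, $1\le l<Q$, and let $W_0=0$. Then change
$W_0,\dots,W_{Q-1}$ slightly, so that all are positive and their sum is still
$\varepsilon$, and start the neuron at $cW_0$. For small enough changes the pulses stay
below threshold, and the new skipped set $E$ still has $\int_Eg>L$.

Take $Q$ groups of $M$ neurons, labelled modulo $Q$. Use the weight $W_0/(M-1)$ within
a group, and $W_l/M$ from group $j+l$ to group $j$. All row and column sums equal
$\varepsilon$. There is an orbit on which group $j$ is synchronous and spikes at the
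times $jT/Q+T\mathbb Z$.

Near this orbit the most advanced neuron of a group sets off exactly its own group. All
members are transported by the same increasing maps, so their order is kept, and the
group acts on the others as a single unit (cf.~\cite{KT}). Per cycle, its phase spread
is multiplied by a factor close to $\exp(L-\int_Eg-\int_0^{cW_0}g)<1$. For the leading
neurons we use a maximum principle as in Ref.~\cite{TWG}. For a sub-threshold input,
the partial derivatives of \eqref{eq:xmap} with respect to $x_i$ and $x_\ell$ are
$h_i'$ and $1-h_i'$. Both are positive because $g>0$. The largest error among the
scheduled spike times of the leading neurons thus never increases. Small initial errors
and spreads remain small, and the pattern persists. \hfill$\Box$
\medskip

For an explicit case, take the rise function
$U_b(\phi)=b^{-1}\ln[1+(e^b-1)\phi]$ with $b<0$, solved in Ref.~\cite{KGT}. Here
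$g=|b|$, $\Gamma(w)=|b|w$ and $L=\ln c+|b|$. We obtain
\begin{equation}
c_*=e^{b(1-\varepsilon)},\qquad
A=1+\frac{|b|\varepsilon}{\ln c+|b|(1-\varepsilon)}\quad(c>c_*).
\label{eq:Ub}
\end{equation}
This $c_*$ is the limit, for $N\to\infty$ at fixed $\varepsilon$, of the last
bifurcation point $c_{\mathrm{cr}}^{(2)}$ in Eq.~(12) of Ref.~\cite{KGT}. The value at
which the homogeneous network loses its synchronous pairs is thus the threshold for all
admissible networks together. At $c=1$ the bound is $1/(1-\varepsilon)$. This is the
chance level: the mean size of a branching process in which a pulse of weight $w$
provokes a spike with probability $w$, and every spike emits the total weight
$\varepsilon$.

The remaining bifurcations are reflected in the term $d$ in \eqref{eq:main}. In the
homogeneous network, consider an orbit that approaches phase-synchronous clusters of
size $a$, each with one trigger. It has $p\to1-1/a$ and
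$d\to(1-c)(a-1)\varepsilon/(N-1)$. For $N\to\infty$ and $a/N\to\alpha>0$, equality in
\eqref{eq:main} reads
\[
c=e^{b[1-\varepsilon+(1-c)\alpha\varepsilon]},
\]
which is the limit of the bifurcation line, Eq.~(10) of Ref.~\cite{KGT}. On a general
network, \eqref{eq:main} restricts the excess charge in place of the cluster size. For
$c<c_*$ and in the limit $p\to1$, it bounds the mean excess $d/(1-c)$ by
$\ln(c_*/c)/[|b|(1-c)]$. This allowance decreases with $c$ and vanishes at $c_*$.

Equation \eqref{eq:jac} displays the mechanism behind these results. Each induced spike
adds $L$ to the logarithm of the volume. This gain has to be offset by the compression
due to skipped intervals. One spike supplies at most the charge $\varepsilon$, and
hence on average at most the compression $\Gamma(\varepsilon)$. Discarded charge
supplies none. For $c>c_*$, a spike cannot offset one induced spike, so a fixed
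fraction of all spikes must arise from the free rise of the potential.

Theorems 1 and 2 cover rise functions of mixed curvature. For quadratic
integrate-and-fire neurons, $\dot v\propto1+v^2$, with reset $v_r$ and threshold $v_t$,
the potential is $u=(v-v_r)/(v_t-v_r)$. The derivative of $\ln(1+v^2)$ is at most $1$,
so
\[
c_*\le e^{\varepsilon(v_t-v_r)}\,\frac{1+v_r^2}{1+v_t^2}.
\]
This is below $1$ for $v_t>|v_r|$ and weak enough coupling. The neurons may also differ
in more than their frequencies. With individual $U_i$ and $c_i\in(0,1]$, the proofs of
Lemmas 1 and 2 and of \eqref{eq:charge} and \eqref{eq:second} are unchanged, each neuron
contributing its own $L_i$ and $g_i$ to \eqref{eq:jac}. If all $L_i\ge L_0>0$ and all
$g_i\le g_0$, we get $\limsup p\le g_0\varepsilon/L_0$ for almost every initial state.

For concave rise functions, such as that of the leaky integrate-and-fire neuron, the
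balance acts in the opposite direction. Sub-threshold inputs now stretch volume, and
only induced spikes can compress it.

\medskip
\textbf{Corollary.} \emph{Let $g\le-\gamma<0$, and let the outgoing weights of every
neuron in an admissible network sum to exactly $\varepsilon$. Then for almost every
initial state}
\[
\liminf_{t\to\infty}p(t)\ge\frac{\gamma\varepsilon}{|L|+2\gamma\varepsilon}.
\]
\emph{If moreover $U=U_b$ with $b>0$, $c=1$ and all weights are at most $w$, then
$\liminf p\ge\varepsilon/(1+w)$.}

\emph{Proof.} Here $L<0$. Avalanches of size at least two contain at most $2(n-k)$
spikes. Each remaining spike delivers its charge $\varepsilon$ below threshold, so
$\sum_I|I|\ge\varepsilon n(1-2p)$. By \eqref{eq:jac},
$\ln V_t\ge n[\gamma\varepsilon(1-2p)-p|L|]$, and \eqref{eq:second} gives the first
claim. For $c=1$, all delivered charge is skipped except that received by triggers,
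which is at most $w(n-k)$. With $g=-b$ and $L=-b$ this gives
$\ln V_t\ge bn[\varepsilon-(1+w)p]$, and the second claim follows in the same way.
\hfill$\Box$
\medskip

Thus, for $U_b$ with $c=1$, outgoing sums $\varepsilon$ and weak individual synapses,
the sign of the curvature decides on which side of the chance level $p=\varepsilon$ a
network lies, whatever its connectivity.

In summary, we have found the exact worst-case mean avalanche size over all admissible
excitatory networks of oscillatory neurons with partial reset and a given nonlinear rise
function, null sets of initial states aside. It equals
$1+\Gamma(\varepsilon)/\ln(c/c_*)$ for $c>c_*$ and is infinite otherwise. The
desynchronization discovered in Ref.~\cite{KGT} therefore has a counterpart that needs
neither symmetry nor periodicity. It follows from the fact that a partial reset
preserves enough information to reconstruct each avalanche.

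These bounds concern spikes that cause one another. They do not prevent neurons with
common input from firing at nearly the same time. The reconstruction in Lemma 1 also
uses that pulses are instantaneous and that potentials only rise between spikes, so
delays and inhibition remain open. Within this setting, a single local parameter limits
the mean avalanche size without any knowledge of the wiring beyond \eqref{eq:adm}. This
may be of use for the control of synchrony proposed in Ref.~\cite{KGT}.

\end{document}
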